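# Sublinear Convergence of Projected Structured Exact Penalty Secant Methods at a Class of Degenerate Least Squares Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

The projected structured PSB, DFP and BFGS exact penalty methods for constrained nonlinear least squares converge locally at a two-step Q-superlinear rate when the projected Hessian is positive definite at the solution. We show that even linear convergence can be lost when this hypothesis is weakened to polynomial growth. We treat smooth problems with regular active constraints for which the projected Hessian has corank one, the objective grows with order $m+1$, and an explicit coefficient $\beta$ is nonzero. From an open set of initial data accumulating at the solution, the error of the unit step methods is asymptotic to an explicit multiple of $k^{-2/(m-2)}$. The result requires $m\le 201$ under the usual update test and, for BFGS, one further sign condition. After a regularization that makes the smallest eigenvalue equal to $\epsilon>0$, the same methods need at least a constant times $\epsilon^{-(m-2)/(2m-2)}$ iterations to reach accuracy $\epsilon$ from these data. On examples with one degree of freedom, the unstructured update converges linearly from the same data.

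**Keywords:** Constrained nonlinear least squares; Exact penalty methods; Structured secant updates; Singular projected Hessian; Lower bounds

## 1. Introduction

We study the constrained nonlinear least squares problem
$$\min\ \phi(x)=\tfrac12\|F(x)\|^2\quad\text{s.t.}\quad c_i(x)=0\ (i\in\mathcal E),\qquad c_i(x)\ge0\ (i\in\mathcal I),\tag{1}$$
where $x\in\mathbb R^n$, together with its exact penalty function
$$\psi(x)=\phi(x)+\sum_{i\in\mathcal E}|c_i(x)|-\sum_{i\in\mathcal I}\min(0,c_i(x)).$$
The penalty parameter $\mu$ has been absorbed by writing $F$ for $\sqrt\mu F$.

Let $x^*$ be a solution, and let $c$ be the vector of constraints active at $x^*$. The columns of $G(x)$ and $N(x)$ are the gradients of the components $f_i$ of $F$ and of the components of $c$, respectively. Let $[Y(x)\ Z(x)]$ be orthogonal, with the $n_0$ columns of $Z$ spanning the null space of $N^T$. We set
$$\lambda=(N^TN)^{-1}N^T\nabla\phi,\qquad W=\nabla^2\phi-\sum_i\lambda_i\nabla^2c_i,$$
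$$g=Z^T\nabla\phi,\qquad H=Z^TWZ,\qquad Q=Z^TGG^TZ.$$
Thus $\nabla\phi-N\lambda=Zg$. We also write $B^*=H(x^*)$, $A^*=B^*-Q(x^*)$ and $e_k=x_k-x^*$.

Following Coleman and Conn [5, 6], Mahdavi-Amiri and Bartels [12] minimize $\psi$ with an approximation $B=A+Q$ to $H$, in which only $A$ is updated. Let a bar mark a quantity at the next iterate. The secant equation is $\bar As=y$, where
$$s=\bar Z^T(\bar x-x),\qquad q=\bar Y^T(\bar x-x),\qquad y=\bar Z^T\big[(\bar G-G)\bar F+N\lambda\big].\tag{2}$$
It is imposed at iteration $k$ if the test of Nocedal and Overton [16],
$$\|q\|<\frac{\eta}{(k+1)^{1+\nu}}\|s\|,\tag{3}$$
is passed, where $\eta,\nu>0$. The term $(\bar G-G)\bar F$ is the usual structured choice for least squares [8, 9].

Mahdavi-Amiri and Bidabadi [13] take $\nu=0.01$ and give local two-step Q-superlinear convergence for the structured PSB, DFP and BFGS updates. The extension to the convex Broyden family is in [2]; see also [1]. These results assume that $B^*$ is positive definite, which is Assumption (A7) of [13]. Under that assumption, the examples of Byrd [4] and Yuan [17] show that projected Hessian methods need not converge superlinearly in one step.

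We ask how far (A7) can be relaxed. Earlier work on singular problems suggests that a linear rate should survive. This is known for the scalar secant method at multiple roots [10], for Broyden's method at a class of singular roots [7, 14], and for BFGS on powers of a quadratic form [11]. In all these cases the secant equation uses an exact difference of the map whose zero is sought.

The structured secant equation agrees with the exact one only up to terms of second order in the step. This fact is familiar; see [3] for a recent discussion with constraints. We show that these terms can determine the rate. Our results concern smooth problems for which $B^*$ has corank one, $\phi$ grows with order $m+1$, and the coefficient $\beta$ in (7) is nonzero. The full hypotheses, including a bound on $m$ and a sign condition for BFGS, are in §4.

* In any dimension, there is an open set of initial data from which $\|e_k\|$ is asymptotic to an explicit multiple of $k^{-2/(m-2)}$. Every update is made, every $B_k$ is positive definite, and every step decreases $\psi$ (Theorem 4).
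* Regularized problems that satisfy (A7), with smallest eigenvalue $\epsilon$, have a slow phase from the same data. Its length is asymptotic to an explicit multiple of $\epsilon^{-(m-2)/(2m-2)}$ (Theorem 5).
* With affine constraints and $n_0=1$, the sublinear rate holds for all nearby feasible starts on one side of $x^*$, with the initial matrix $A_0=I$ used in [13]. The unstructured update converges linearly there, uniformly in $\epsilon$ (Theorem 7).

The effect already occurs with linear residuals and one quadratic constraint in two variables. In Example 1 the structured method has $\|e_k\|\sim4/k^2$, whereas the unstructured method converges linearly with ratio $0.7548\ldots$. We know of no earlier sublinear rate, or separation of this kind, for structured secant methods.

Informally, the second order terms add $|\beta|\,\|s\|$ to the curvature in the flat direction. The method then behaves like the cubic regularization of Newton's method [15] with a fixed parameter.

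In §2 we state the algorithm, and in §3 we compute the error in the structured secant equation. The main results are proved in §4. We compare structured and unstructured updating in §5 and conclude in §6.

## 2. Exact Penalty Algorithm

We analyze the local phase of the method in [13].

**Algorithm 1: The Local Exact Penalty Iteration.**

**Step 0:** Choose $x_0$ and a symmetric $A_0$. Set $B_0=A_0+Q(x_0)$ and $k=0$.

**Step 1:** Solve $B\hat s=-g$ and set $h=Z\hat s$.

**Step 2:** Set $v=-N(N^TN)^{-1}c(x+h)$, the least norm solution of $N^Tv=-c(x+h)$.

**Step 3:** Set $d=h+v$ and $\bar x=x+d$.

**Step 4:** If (3) holds, compute $\bar A$ by (5) and set $\bar B=\bar A+\bar Q$. Otherwise set $\bar B=B$ and $\bar A=\bar B-\bar Q$. Increase $k$ and return to Step 1.

**Remarks.** The complete algorithm selects this step when it has identified the active set, $\|g\|$ is below a tolerance, and the multipliers are within their bounds. Under (H1) below, these conditions hold near $x^*$, provided the activity tolerance is smaller than the values of the inactive constraints. As usual in asymptotic analysis, we omit the stopping test.

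The complete algorithm also asks for a sufficient decrease. For the runs in §4 we prove that
$$\psi(x)-\psi(\bar x)\ge\delta_0\big(\|g\|^2+\|c\|_1\big)\tag{4}$$
with an explicit $\delta_0>0$. Any test of this form with a constant at most $\delta_0$ therefore accepts the steps.

## 3. Structured Secant Update Formulas

Put $y^s=y+\bar Qs$ and $B^s=A+\bar Q$, so that $y-As=y^s-B^ss$. The structured updates [9, 13] are
$$\bar A=A+\frac{(y-As)\ell^T+\ell(y-As)^T}{\ell^Ts}-\frac{(y-As)^Ts}{(\ell^Ts)^2}\,\ell\ell^T,\tag{5}$$
where
$$\text{PSB: }\ell=s,\qquad \text{DFP: }\ell=y^s,\qquad \text{BFGS: }\ell=y^s+\sqrt{\frac{s^Ty^s}{s^TB^ss}}\,B^ss.$$
Each gives a symmetric $\bar B$ with $\bar Bs=y^s$. The triangle inequality gives
$$\|\bar A-A\|\le3\,\frac{\|y^s-B^ss\|}{\|s\|}\left(\frac{\|\ell\|\,\|s\|}{\ell^Ts}\right)^2.\tag{6}$$
When $n_0=1$, all three updates are understood as $\bar B=y^s/s$.

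The *unstructured method* replaces $y^s$ by the projected difference of Lagrangian gradients,
$$y^u=\bar Z^T\big[(\nabla\bar\phi-\bar N\lambda)-(\nabla\phi-N\lambda)\big]=\bar g-\bar Z^TZg.$$
We use it only when $n_0=1$, where it sets $\bar B=y^u/s$.

Write $F''[\cdot,\cdot]$ and $c''[\cdot,\cdot]$ for the second derivatives. For a unit vector $z$ in the range of $Z(x)$, define
$$w(x,z)=-N(N^TN)^{-1}c''[z,z],\qquad \beta(x,z)=\tfrac12(G^Tz)^T\big(3F''[z,z]+G^Tw\big).\tag{7}$$
The vector $w$ is the normal curvature vector of the level set of $c$ in the direction $z$. Note that $\beta(x,-z)=-\beta(x,z)$.

**Lemma 1.** *Let the data be smooth and let $N$ have full column rank. Then $y^s=y^u+E$, where*
$$E=\bar Z^T\big[\bar G\bar G^T\bar Zs-G(\bar F-F)\big].$$
*If $d=-\sigma z+O(\sigma^2)$ and $\bar c-c=O(\sigma^3)$, then*
$$\bar Yq=-\tfrac12\sigma^2w+O(\sigma^3),\qquad E=\sigma^2\bar Z^TT+O(\sigma^3),$$
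*where*
$$T=\tfrac12GG^Tw+\tfrac12GF''[z,z]+\sum_i(\nabla f_i^Tz)\nabla^2f_i\,z,\qquad z^TT=\beta(x,z).$$

*Proof.* Substituting $N\lambda=GF-Zg$ in (2) gives the identity. Expanding $c$ about $\bar x$ gives $\bar N^Td=\frac12c''[d,d]+O(\sigma^3)$. The formula for $\bar Yq=\bar N(\bar N^T\bar N)^{-1}\bar N^Td$ follows.

Expanding $F$ and $G$ about $\bar x$ gives
$$G(\bar F-F)=\bar G\bar G^Td-\tfrac12GF''[d,d]-\sum_i(\nabla f_i^Td)\nabla^2f_i\,d+O(\sigma^3).$$
Since $\bar Zs=d-\bar Yq$, we obtain the formula for $E$. ∎

## 4. Local Convergence

**Assumptions:**

**(H1)** The functions $F$, $c_i$ and $Z$ are $C^\infty$ near the feasible point $x^*$. The matrix $N(x^*)$ has full column rank, and $g(x^*)=0$. The multipliers $\lambda_i(x^*)$ lie in $(-1,1)$ for equalities and in $(0,1)$ for active inequalities.

**(H2)** The matrix $B^*$ is positive semidefinite, and its null space is spanned by a unit vector $\hat z$. We put $z=Z(x^*)\hat z$.

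**(H3)** For an odd integer $m\ge3$ and some $a>0$,
$$\liminf_{x\to x^*,\ c(x)=0}\ \frac{\phi(x)-\phi(x^*)}{\|x-x^*\|^{m+1}}=\frac a{m+1}.$$

**(H4)** The number $\beta=\beta(x^*,z)$ is nonzero. We choose the sign of $z$ so that $\beta<0$.

**(H5)** The exponent in (3) satisfies $\nu(m-2)<2$. For $\nu=0.01$ this means $m\le201$.

**(H6)** If BFGS is used and $n_0>1$, then $\beta(\beta+\chi)>0$, where $\chi=\hat z^T\big(DQ(x^*)[z]\big)\hat z$.

**Remarks.** Given (H1) and (H2), the proof of Lemma 2 shows that (H3) holds for some $m$ and $a$ whenever $\phi$ grows on $\{c=0\}$ at least like a power of $\|x-x^*\|$.

Assumption (H4) excludes zero residual problems, because for them $B^*=Q(x^*)$ and hence $G^Tz=0$.

Assumption (H6) keeps the square root in the BFGS formula real. If $Z^TDZ[z]=0$ at $x^*$, then $DZ[z]\hat z=w$, and so $\chi=2(G^Tz)^T(F''[z,z]+G^Tw)$. For such a basis, (H6) is automatic when the constraints are affine ($\chi=4\beta/3$) or the residuals are affine ($\chi=4\beta$).

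We treat problem (1) together with its regularizations $(P_\epsilon)$, in which $F$ is replaced by $(F,\sqrt\epsilon\,(x-x^*))$. Problem $(P_\epsilon)$ has the same solution, multipliers, $\beta$ and $\chi$. Its projected Hessian at $x^*$ is $B^*+\epsilon I$, so it satisfies (A7) of [13] when $\epsilon>0$. The functions $g$, $\lambda$, $W$ and $Q$ are smooth in $(x,\epsilon)$. We suppress $\epsilon$ in the notation, and all estimates are uniform for small $\epsilon\ge0$.

The smallest eigenvalue of $H(x)$ is simple near $x^*$. Hence there is an orthogonal matrix $U$, smooth in $(x,\epsilon)$, such that in the basis $ZU=[z_1\ Z_2]$ we have
$$H(x)=\operatorname{diag}\big(H_1(x),H_2(x)\big),\qquad z_1(x^*)=z,$$
with $H_1$ scalar and $H_2$ uniformly positive definite.

We express projected vectors and matrices at each point in this basis, and use the subscripts 1 and 2 for their blocks. Steps 1–3, Lemma 1 and the equation $\bar Bs=y^s$ keep their form under this change. Formula (5) does not, so we return to the original basis when we use it. If $n_0=1$, all conditions on blocks with subscript 2 are void.

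The next lemma is a Lyapunov–Schmidt reduction to a curve.

**Lemma 2.** *Suppose that (H1)–(H3) hold. Near $x^*$, the set $\{c=0,\ g_2=0\}$ is a smooth curve $\xi(t)$, parametrized by arc length, with $\xi(0)=x^*$ and $\xi'(0)=z$. Put $\gamma(t)=g_1(\xi(t))$ and $\Phi(t)=\phi(\xi(t))$.*

*(i) We have $\xi'=z_1(\xi)+O(|\gamma|)$ and $\Phi'=\gamma\,(1+O(|\gamma|))$.*

*(ii) Let $\xi(t)$, with $t=t(x)$, be the point of the curve nearest to $x$, and let $r=x-\xi(t)$. Then*
$$\|r\|=O(\|g_2(x)\|+\|c(x)\|),\qquad \nabla t(x)=z_1(x)+O(|\gamma|+\|r\|),$$
$$g_1(x)=\gamma(t)+O\big(\|c(x)\|+|\gamma|\,\|r\|+\|r\|^2\big),$$
$$\phi(x)=\Phi(t)+\lambda(\xi(t))^Tc(x)+O\big(|\gamma|\,\|r\|+\|r\|^2\big).$$

*(iii) For small $t>0$,*
$$\gamma=(\epsilon t+at^m)(1+O(t)),\qquad\gamma'=(\epsilon+mat^{m-1})(1+O(t)),\qquad\gamma''=O(\gamma'/t).$$

*Proof.* For fixed $x$ we have $g(x')=Z(x')^T(\nabla\phi(x')-N(x')\lambda(x))$. Differentiating at $x'=x$ gives
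$$Dg(x)=Z^TW+O(\|g(x)\|).\tag{8}$$
The Jacobian of $(g_2,c)$ at $x^*$ therefore has its kernel spanned by $z$. The implicit function theorem gives the curve, smoothly in $\epsilon$.

The vector $\xi'$ lies in the range of $Z$. Differentiating $g_2(\xi(t))=0$ gives $H_2Z_2^T\xi'=O(|\gamma|)$. Since $\Phi'=\gamma\,z_1^T\xi'$, this proves (i). Formula (8) also gives $\gamma'(0)=\epsilon$.

For (ii), note that $r\perp\xi'(t)$, and that the Jacobian of $(g_2,c)$ at $\xi(t)$ is uniformly injective on $\xi'(t)^\perp$. This bounds $r$. The formula for $\nabla t$ follows from $\nabla t(x)=\xi'(t)+O(\|r\|)$ and (i). With $z_1$ and $Y$ evaluated at $\xi(t)$, we have
$$z_1^Tr=O(|\gamma|\,\|r\|),\qquad Y^Tr=O(\|c(x)\|+\|r\|^2).\tag{9}$$
The formula for $g_1$ follows from (8), (9) and $z_1^TWr=H_1z_1^Tr+z_1^TWYY^Tr$. The formula for $\phi$ is the first order expansion of $\phi-\lambda(\xi(t))^Tc$, whose gradient at $\xi(t)$ is $\gamma z_1$.

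For (iii), first let $\epsilon=0$. When $c(x)=0$, continuing the last expansion to second order and using (9) gives, for some $c_1>0$,
$$\phi(x)\ge\Phi(t)+c_1\|r\|^2-O(\gamma^4).$$
By (H3), $\Phi(t)-\Phi(0)=a't^j+O(|t|^{j+1})$ with $a'>0$ and $j$ even. We have $j\ge4$ because $\gamma'(0)=0$, and $\gamma^4=o(t^j)$ by (i). Thus the lower limit in (H3), taken with exponent $j$, equals $a'$. It follows that $j=m+1$ and $\gamma(t)=at^m+O(t^{m+1})$.

For general $\epsilon$, the smooth function $\gamma(t,\epsilon)-\gamma(t,0)-\epsilon t$ vanishes at $\epsilon=0$ and vanishes to second order at $t=0$. It is therefore $\epsilon t^2$ times a smooth function, which proves (iii). ∎

For small $t>0$, define
$$b(t)=-\beta\big(\xi(t),z_1(\xi(t))\big)=|\beta|+O(t),\qquad p(t)=\sqrt{\gamma/b},\qquad\theta(t)=\frac{\gamma'}{bp}.$$
The number $p$ will be the approximate step length, and $\theta$ compares the true curvature $\gamma'$ with the spurious curvature $bp$.

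Let $L$ be large, and write $\asymp$ for equality up to bounded positive factors. For $L\epsilon<t<1/L$, Lemma 2(iii) gives
$$\theta\asymp p/t\asymp(\epsilon/t+t^{m-2})^{1/2}=O(L^{-1/2}).\tag{10}$$
It also shows that $\gamma$, $\gamma'$, $p$ and $\theta$ change by factors $1+O(\theta)$ when $t$ changes by $O(p)$.

Put $\kappa=-\frac12c''(x^*)[z,w(x^*,z)]$. Fix $\zeta_0\in(0,1/25]$ so small that
$$\|\kappa\|_1(e^{6\zeta_0}-1)\le|\beta|/16\tag{11}$$
and, when (H6) applies, $|\beta|e^{-4\zeta_0}>\chi$.

For a pair $(x,B)$ with $B$ symmetric and $B_{11}>0$, evaluate $b$, $p$ and $\theta$ at $t=t(x)$, and define $u$ and $\zeta$ by
$$B_{11}=bp\,e^{-u},\qquad\zeta=u+\tfrac34\theta.$$
Let $\mathcal R_\epsilon$ be the open set of such pairs with $x$ near $x^*$, $L\epsilon<t<1/L$, and

* **(R1)** $|\zeta|<\zeta_0$;
* **(R2)** $\|B_{21}\|<K_1p$;
* **(R3)** $\|g_2\|<K_2p^2$;
* **(R4)** $\|c-p^3\kappa\|_1<|\beta|p^3/8$;
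* **(R5)** $\|B_{22}-H_2(x^*)\|+K_3t<\delta$.

**Lemma 3.** *Suppose that (H1)–(H4) and (H6) hold. There are positive constants $K_1,K_2,K_3,\delta$ such that the following statements hold for all sufficiently large $L$ and all $(x,B)\in\mathcal R_\epsilon$.*

*(i) The matrix $B$ is positive definite, $\bar t=t-pe^u+O(p^2)$, and $\|q\|/\|s\|=O(p)$.*

*(ii) The update (5) is well defined. If it is made, then $(\bar x,\bar B)$ satisfies (R1)–(R5), and*
$$|\bar\zeta|\le(1-\theta/3)|\zeta|+O\big(\theta(\theta+t)\big).\tag{12}$$

*(iii) Inequality (4) holds with $\delta_0=|\beta|/(|\beta|+2\|\kappa\|_1)$.*

*Proof.* We take $\delta$ below half the smallest eigenvalue of $H_2(x^*)$ at $\epsilon=0$, and put $K=K_1+K_2$. The letter $C$ denotes constants that depend only on the problem. Constants in $O(\cdot)$ may also depend on $K_1$ and $K_2$, but not on $K_3$, $\delta$ or $L$. A term $o(1)$ tends to zero uniformly as $L\to\infty$. We choose $L$ last, so that, for example, a term $O(p^3)$ may be bounded by $p^2$.

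Put $\sigma=pe^u$. By (R1) and (10), we have $|u|\le2\zeta_0$ and $0.92p\le\sigma\le1.09p$.

*The step.* Lemma 2(ii) gives $r=O(p^2)$ and $g_1=\gamma+O(p^3)$. The Schur complement of $B_{22}$ in $B$ is $B_{11}+O(p^2)>0$, so $B$ is positive definite. Block elimination gives
$$\hat s_1=-\frac{\gamma+O(p^3)}{B_{11}+O(p^2)}=-\sigma+O(p^2),\qquad \|\hat s_2\|=\|B_{22}^{-1}(g_2+B_{21}\hat s_1)\|\le CKp^2.$$
Hence $h=-\sigma z_1+O(p^2)$ and $c(x+h)=\frac12\sigma^2c''[z_1,z_1]+O(p^3)$. It follows that $v=\frac12\sigma^2w(x,z_1)+O(p^3)$ and
$$\bar c=\big(N(x+h)-N(x)\big)^Tv+O(p^4)=c''[h,v]+O(p^4)=\sigma^3\kappa+o(p^3).\tag{13}$$

Since $d=-\sigma z_1+O(p^2)$, Lemma 2(ii) gives $\bar t=t-\sigma+O(p^2)$. In particular $\bar p=p(1+o(1))$, so (11) and (13) give (R4) at $\bar x$. Using $s-\hat s=(\bar Z-Z)^Td$ and Lemma 1, we obtain
$$\|s-\hat s\|+\|q\|+\|E\|\le Cp^2,\qquad E_1=-b\sigma^2+O(p^3).\tag{14}$$
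This proves (i).

*The gradient and the secant vector.* By (8), the block form of $H$, and $\|v\|\le Cp^2$,
$$\|\bar g_2-g_2-H_2(x)\hat s_2\|\le Cp^2.$$
Here $g_2=-B_{22}\hat s_2-B_{21}\hat s_1$ and $\|H_2(x)-B_{22}\|\le2\delta$. Therefore
$$\|\bar g_2\|\le C(1+K_1+\delta K)\,\bar p^2.\tag{15}$$
Lemma 2(ii), applied at $\bar x$, now gives $\bar r=O(p^2)$ and $\bar g_1=\bar\gamma+O(p^3)$. Moreover,
$$\bar\gamma-\gamma=-\theta bp\sigma\,(1+O(\theta)).\tag{16}$$
Since $g=O(p^2)$ and $\bar Z^TZ=I+O(p)$, Lemma 1 gives $y^s=\bar g-g+E+O(p^3)$. Thus
$$y^s_1=-bp\sigma\big(e^u+\theta+O(\theta^2+p)\big),\qquad\|y_2^s-H_2(x)\hat s_2\|\le Cp^2.\tag{17}$$
In particular, $y^s=O(p^2)$ and $s^Ty^s=|\beta|\sigma^3(1+o(1))$.

*The size of the update.* We return temporarily to the original basis. There also $s=\hat s+O(p^2)$ and $B\hat s=-g$. Since $B^s=B+\bar Q-Q$, we have $B^ss=O(p^2)$.

Furthermore, $s^TBs=-g^T\hat s+O(p^4)=\gamma\sigma+O(p^4)$ and $s^T(\bar Q-Q)s=-\chi\sigma^3+o(p^3)$. Hence
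$$s^TB^ss=\sigma^3\big(|\beta|e^{-2u}-\chi+o(1)\big).$$
For BFGS with $n_0>1$, this is bounded below by a positive multiple of $p^3$, by the choice of $\zeta_0$.

For DFP and BFGS we therefore have $\|\ell\|=O(p^2)$ and $\ell^Ts\ge s^Ty^s$. So the last factor in (6) is $O(1)$ for all three updates, and $\bar B-B=O(p)$. Since $B$ is bounded and $U(\bar x)-U(x)=O(p)$, the same estimate holds in the rotated basis, which we now use again.

Choose $K_3$, in terms of $K_1$ and $K_2$, so that $\|\bar B_{22}-B_{22}\|\le K_3p/2$. As $\bar t\le t-p/2$, condition (R5) is preserved.

*The off-diagonal block.* The second block row of $\bar Bs=y^s$ is $\bar B_{21}s_1=y_2^s-\bar B_{22}s_2$. By (14), (17) and $\|H_2(x)-\bar B_{22}\|\le2\delta$,
$$\|\bar B_{21}\|\le C(1+\delta K)\,\bar p.\tag{18}$$
Let $C_0$ be a common constant for (15) and (18). Choose
$$K_1=3C_0,\qquad K_2=C_0(3+K_1),\qquad\delta\le1/K.$$
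Then (R2) and (R3) are preserved.

*The flat direction.* The first row of $\bar Bs=y^s$ gives $\bar B_{11}s_1=y_1^s+O(p^3)$. By (16) and (17),
$$\bar B_{11}=bp\big(e^u+\theta+O(\theta^2+p)\big),\qquad \bar b\bar p=\sqrt{\bar b\bar\gamma}=bp\big(1-\tfrac12\theta e^u+O(\theta^2+p)\big).$$
Take logarithms and use $p=O(t\theta)$. This gives
$$\bar u=-u-\theta\big(e^{-u}+\tfrac12e^u\big)+O\big(\theta(\theta+t)\big).$$
Since $\bar\theta=\theta+O(\theta^2)$, we obtain
$$\bar\zeta=-\zeta-\theta f(\zeta)+O\big(\theta(\theta+t)\big),\qquad f(\zeta)=e^{-\zeta}+\tfrac12e^\zeta-\tfrac32.$$
We have $f(0)=0$, and $-2/3\le f'\le-1/3$ on $[-\zeta_0,\zeta_0]$. This proves (12). For large $L$, the last term in (12) is less than $\theta\zeta_0/3$, so (R1) is preserved. This proves (ii).

*The decrease.* By (R4), (11) and (13), $\|c-\bar c\|_1\le(\frac3{16}+o(1))|\beta|p^3$. The penalty term is 1-Lipschitz in $c$ for the norm $\|\cdot\|_1$, and $\|\lambda(x^*)\|_\infty\le1$. Applying Lemma 2 at $x$ and $\bar x$, we find
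$$\psi(x)-\psi(\bar x)\ge\gamma\sigma-2\|c-\bar c\|_1-o(p^3)\ge\big(0.92-\tfrac38-o(1)\big)|\beta|p^3\ge\tfrac12|\beta|p^3.$$
Finally, $\|g\|^2+\|c\|_1\le(\|\kappa\|_1+|\beta|/8+o(1))p^3$, which proves (iii). ∎

We now determine the rate for the degenerate problem.

**Theorem 4.** *Suppose that (H1)–(H6) hold, and apply Algorithm 1 to (1) with the structured PSB, DFP or BFGS update. There is an open set $\Omega$ of pairs $(x_0,A_0)$, with $(x^*,A^*)$ in its closure, from which:*

*(i) every $B_k$ is positive definite, and (3) and (4) hold at every iteration;*

*(ii) the iterates converge to $x^*$, and*
$$\|e_k\|\sim\left(\frac{4|\beta|}{(m-2)^2\,a\,k^2}\right)^{1/(m-2)}.\tag{19}$$

*In particular, the convergence is not R-linear, and $\|e_{k+j}\|/\|e_k\|\to1$ for every fixed $j$.*

*Proof.* Let $\Omega=\{(x,A):(x,A+Q(x))\in\mathcal R_0\}$. The functions $(t,g_2,c)$ are local coordinates near $x^*$. For every small $t>0$, we obtain a point of $\mathcal R_0$ by taking
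$$g_2=0,\qquad c=p^3\kappa,\qquad\zeta=0,\qquad B_{21}=0,\qquad B_{22}=H_2(x^*).$$
These points tend to $(x^*,B^*)$ as $t\to0$.

We next derive three estimates for any run that starts in $\mathcal R_\epsilon$, with $\epsilon\ge0$. If $(x_k,B_k)\in\mathcal R_\epsilon$, then Lemmas 2(iii) and 3(i) give
$$I_k:=\int_{t_{k+1}}^{t_k}\sqrt{\frac{|\beta|}{\epsilon t+at^m}}\,dt=e^{\zeta_k}\big(1+O(\theta_k+t_k)\big)\in[\tfrac12,2].\tag{20}$$

Suppose that the pairs with indices $0,\dots,k$ lie in $\mathcal R_\epsilon$, and put $\tau_k=\max(t_k,\epsilon^{1/(m-1)})$. Summing (20) gives $k+1=O(\tau_k^{1-m/2})$. Also $p_k=O(\tau_k^{m/2})$. Hence
$$(k+1)^{1+\nu}\,\|q_k\|/\|s_k\|=O\big(\tau_k^{\,1-\nu(m-2)/2}\big).$$
Here $t_k<1/L$ and $\epsilon<1/L^2$, so by (H5) the right side is less than $\eta$ for large $L$. Fix such an $L$. By induction and Lemma 3, every update is made and the run stays in $\mathcal R_\epsilon$ as long as $t_k>L\epsilon$.

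By (10), $\theta_i\asymp\log(t_i/t_{i+1})$. Iterating (12) therefore gives, for some $\alpha>0$ and all $j<k$ in this part of the run,
$$|\zeta_k|\le\zeta_0(t_k/t_j)^\alpha+O\Big(\max_{j\le i<k}(\theta_i+t_i)\Big).\tag{21}$$

Now let $\epsilon=0$. The run never leaves $\mathcal R_0$, which proves (i). Since $t_k-t_{k+1}\ge p_k/2$, we have $t_k\to0$ and $\theta_k\to0$. By (21), $\zeta_k\to0$, and so $I_k\to1$. Summing (20) gives
$$k\sim\frac2{m-2}\sqrt{|\beta|/a}\;t_k^{1-m/2}.$$
Since $r_k=O(p_k^2)$, we have $\|e_k\|=t_k(1+O(t_k))$, and (19) follows. ∎

The same mechanism gives a lower bound for problems that satisfy (A7).

**Theorem 5.** *Under the hypotheses of Theorem 4, fix $(x_0,A_0)\in\Omega$ and apply Algorithm 1 to $(P_\epsilon)$ from this pair. For every sufficiently small $\epsilon>0$, there is an index $k_\epsilon$ with the following properties.*

*(i) For $k<k_\epsilon$, the matrix $B_k$ is positive definite, (3) and (4) hold, and $\|e_{k+1}\|\ge0.9\|e_k\|$.*

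*(ii) We have $\|e_k\|>\epsilon$ for all $k\le k_\epsilon$, and $\|e_{k_\epsilon}\|=O(\epsilon)$.*

*(iii) As $\epsilon\to0$,*
$$k_\epsilon\sim J_m\,|\beta|^{1/2}\,a^{-\frac1{2m-2}}\,\epsilon^{-\frac{m-2}{2m-2}},\qquad J_m=\int_0^\infty\frac{dt}{\sqrt{t+t^m}}.\tag{22}$$

*Proof.* The inequalities defining $\mathcal R_\epsilon$ are strict and depend continuously on $\epsilon$. The initial pair therefore lies in $\mathcal R_\epsilon$ for small $\epsilon$. Let $k_\epsilon$ be the first index with $t_k\le L\epsilon$; it is finite by (20).

Up to that index, $t_{k+1}/t_k$ and $\|e_k\|/t_k$ are both $1+O(L^{-1/2})$. Together with the preceding proof, this gives (i) and (ii), provided $L$ was chosen large enough.

By (20),
$$\sum_{k<k_\epsilon}I_k=\int_0^\infty\sqrt{\frac{|\beta|}{\epsilon t+at^m}}\,dt+O(1),$$
where the bounded term may depend on $L$ and $x_0$. Rescaling $t$ by $(\epsilon/a)^{1/(m-1)}$ shows that the integral equals the expression in (22).

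Fix a small $\tau>0$, and let $j$ be the first index with $t_j\le\tau$, so that $t_j\ge\tau/2$. By (10), (20) and (21),
$$I_k=1+O(\tau^\alpha+\tau^{1/2})\qquad\text{whenever}\qquad\epsilon/\tau\le t_k\le\tau^2.$$
The integral of the integrand in (20) over $(0,\epsilon/\tau)\cup(\tau^2/2,\infty)$ stays bounded as $\epsilon\to0$. Since $I_k\ge1/2$, the number of remaining indices is bounded as well. Letting first $\epsilon\to0$ and then $\tau\to0$ proves (iii). ∎

## 5. Comparison with Unstructured Updating

We now show, in two settings with $n_0=1$, that the slow rate disappears when $y^s$ is replaced by $y^u$. The recursion for the error ratios in the next proof is the classical one for the secant method at a triple root [10, 11]. We verify that curved constraints do not disturb it.

**Proposition 6.** *Suppose that (H1)–(H5) hold with $n_0=1$, $m=3$ and $W(x^*)z=0$. Apply the unstructured method to (1) from a pair in $\Omega$ with $x_0$ sufficiently close to $x^*$. Then every update is made, and $\|e_{k+1}\|/\|e_k\|\to\rho_*$, where $\rho_*=0.7548\ldots$ is the real root of $\rho^3+\rho^2=1$.*

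*Proof.* In this proof, put $\sigma=g/B$, and let $o(1)$ refer to $t\to0$. Call $(x,B)$ admissible if $0<\sigma\le t/2$ and $\|c\|\le M\sigma^3$. The pairs in $\mathcal R_0$ are admissible if $M$ is large.

For an admissible pair with $t$ small, the expansions used for (13) give $\|\bar c\|\le C\sigma^3$ and $\|q\|\le C\sigma^2$, with $C$ independent of $M$. Both $s$ and $\bar t-t$ equal $-\sigma(1+o(1))$.

By (8), $Dg(x^*)=0$. Hence $g=\gamma+O(t\|c\|)$, and likewise at $\bar x$. It follows that $y^u=\bar\gamma-\gamma+O(\sigma t^3)$. With $\rho=\bar t/t\in[0.49,1)$, we obtain
$$\bar B=at^2(1+\rho+\rho^2)(1+o(1)),\qquad\frac{\bar\sigma}{\bar t}=\frac{\rho^2}{1+\rho+\rho^2}+o(1)\in[0.13,\,0.34].$$
Thus $\bar\sigma\ge\sigma/8$, and the updated pair is admissible if $M\ge512C$.

As long as the updates are made, we have $t_k\le0.9^{\,k-1}t_0$ and $\|q_k\|/\|s_k\|=O(t_k)$. For small $t_0$, induction shows that (3) always holds. Consequently
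$$\rho_{k+1}=R(\rho_k)+o(1),\qquad R(\rho)=\frac{1+\rho}{1+\rho+\rho^2}.$$
On $[0,1]$ we have $|R'|=\rho(2+\rho)/(1+\rho+\rho^2)^2\le1/2$, and $R(\rho_*)=\rho_*$. Hence $\rho_k\to\rho_*$. Finally, $\|e_k\|\sim t_k$. ∎

**Example 1.** For $0<\mu<1$, take the linear residuals and the equality constraint
$$F(x)=\sqrt\mu\,(x_1-x_2,\ 1-x_2)^T,\qquad c(x)=x_2-\tfrac12(x_1-x_2)^2.$$
On the feasible set, $\phi=\mu\big(\frac12+\frac18(x_1-x_2)^4\big)$. Thus $x^*=0$ is the unique global solution, with $m=3$ and $a=\mu/2$. At $x^*$,
$$\lambda=-\mu,\qquad W=\operatorname{diag}(0,\mu),\qquad z=(1,0)^T,\qquad w=(0,1)^T,\qquad\beta=-\mu/2.$$
With $\nu=0.01$, both Theorem 4 and Proposition 6 apply. From a common open set of initial data, the structured method has $\|e_k\|\sim4/k^2$, while the unstructured method has $\|e_{k+1}\|/\|e_k\|\to\rho_*$. Here $F''=0$, so $\beta$ comes entirely from the curvature of the constraint.

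The set $\Omega$ is narrow. With affine constraints and $n_0=1$, however, it attracts a much larger set of initial data.

**Theorem 7.** *Suppose that (H1)–(H4) hold, that $c$ is affine, and that $n_0=1$. There is $t_*>0$ such that the following statements hold whenever $x_0=x^*+t_0z$, $0<t_0\le t_*$ and $B_0\ge\gamma'(t_0)$. The choice $A_0=I$ satisfies the last condition.*

*(i) For $\epsilon=0$, the structured method satisfies (19).*

*(ii) For all small $\epsilon\ge0$, the unstructured method satisfies $\|e_{k+2}\|\le\rho\|e_k\|$ for every $k$, with a constant $\rho<1$ independent of $\epsilon$.*

*Proof.* The iterates stay on the line $\xi(t)=x^*+tz$. Hence $q=0$, the test (3) always holds, and (H5) is not needed. On this line $\gamma(t,\epsilon)=\gamma(t,0)+\epsilon t$, so $\gamma$ is increasing and strictly convex on $[0,t_*]$ for small $t_*$. The choice $A_0=I$ gives $B_0\ge1+\epsilon\ge\gamma'(t_0)$.

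Put $\sigma_k=\gamma_k/B_k=t_k-t_{k+1}$ and $D_k=(\gamma_k-\gamma_{k+1})/\sigma_k$. The unstructured method has $B_{k+1}=D_k$. By Lemma 1 and Taylor's formula, the structured method has
$$B_{k+1}=D_k+b_k\sigma_k,\tag{23}$$
where $b_k$ is a smooth positive function of $(t_k,t_{k+1})$ that equals $b(t)$ on the diagonal. For both methods, convexity and induction give $B_k\ge\gamma'(t_k)$ and $0<t_{k+1}<t_k$. The $B_k$ are bounded, so $t_k\to0$.

For (ii), either $t_{k+1}\le t_k/2$, or Lemma 2(iii) gives
$$\sigma_{k+1}\ge\gamma(t_k/2)/\gamma'(t_k)\ge c_2t_k,$$
with $c_2>0$ independent of $\epsilon$. We take $\rho=\max(1/2,1-c_2)$.

For (i), note that $\sigma_k\le\gamma_k/\gamma'(t_k)\le t_k/2$ and $\sigma_k=p_ke^{u_k}$. It suffices to show that $|u_k|\le\zeta_0/2$ for arbitrarily large $k$. The run then enters $\mathcal R_0$, and the proof of Theorem 4 applies.

Suppose instead that $|u_k|>\zeta_0/2$ for all large $k$, and let $o(1)$ refer to $k\to\infty$. By (23),
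$$e^{u_{k+1}}=\frac{b(t_{k+1})\,p_{k+1}}{D_k+b_kp_ke^{u_k}}.$$
Here $0<D_k\le\gamma'(t_k)=o(p_k)$, and $p$ is increasing near zero. If $u_k>\zeta_0/2$, this gives $u_{k+1}<0$. If $u_k<-\zeta_0/2$, then $p_{k+1}\sim p_k$, and it gives $u_{k+1}>0$. So the signs alternate.

From now on, let $k$ run through the parity class with $u_k>\zeta_0/2$. Then
$$\sigma_{k+1}\le p_k\le e^{-\zeta_0/2}\sigma_k,\qquad\sigma_{k+1}=o(t_k).$$
By (23), $b_k\sigma_k\sigma_{k+1}=\gamma_{k+2}-\sigma_{k+1}(D_k-D_{k+1})$. Using (23) once more, we obtain
$$\frac1{\sigma_{k+2}}=\frac{D_{k+1}}{\gamma_{k+2}}+\frac{b_{k+1}}{b_k\sigma_k}\left(1-\frac{\sigma_{k+1}(D_k-D_{k+1})}{\gamma_{k+2}}\right).$$
Now $b_{k+1}/b_k=1+O(\sigma_k)$, $D_k-D_{k+1}=O(t_k^{m-2}\sigma_k)$ and $\gamma_{k+2}\asymp t_k^m$. Therefore
$$\frac1{\sigma_{k+2}}=\frac1{\sigma_k}+\frac{m+o(1)}{t_{k+2}}.\tag{24}$$

Put $\alpha_k=\sigma_k/t_k$. Multiplying (24) by $t_{k+2}\ge t_k-2\sigma_k$ gives $1/\alpha_{k+2}\ge1/\alpha_k+m-2+o(1)$. Hence $\alpha_k\to0$. By (24) and $(\log p)'=m/(2t)+O(1)$,
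$$\log\frac{\sigma_k}{\sigma_{k+2}}=(m+o(1))\alpha_k,\qquad\log\frac{p_k}{p_{k+2}}\le\Big(\frac m2+o(1)\Big)\big(1+e^{-\zeta_0/2}\big)\alpha_k.$$
Thus $u_{k+2}\le u_k-c_3\alpha_k$ for some $c_3>0$ and all large $k$ in the class. The sum of these $\alpha_k$ diverges, because $t_{k+2}\ge(1-2\alpha_k)t_k$ and $t_k\to0$. This contradicts $u_k>\zeta_0/2$. ∎

**Example 2.** For any odd $m\ge3$, put $\omega=x_1-x_1^2/2$ and take
$$F(x)=\big(\cos\omega,\ \sin\omega,\ x_1^{(m+1)/2}\big)^T,\qquad c(x)=x_2=0.$$
Then $\phi=\frac12+\frac12x_1^{m+1}$, $z=(1,0)^T$, $a=(m+1)/2$ and $\beta=-3/2$. With $A_0=I$, the rate (19) holds from every feasible point with small $x_1>0$.

Now fix a pair in $\Omega$ with $x_0$ feasible and close to $x^*$. Since $q=0$, the proof of Theorem 5 applies without (H5). Also $B_0\ge\gamma'(t_0)$, because $\gamma'=\theta bp$ and $\theta$ is small. To solve $(P_\epsilon)$ to accuracy $\epsilon$, the structured method therefore needs at least a constant times $\epsilon^{-(m-2)/(2m-2)}$ iterations. The unstructured method needs only $O(\log(1/\epsilon))$.

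## 6. Conclusions

Positive definiteness of the projected Hessian cannot be replaced by polynomial growth in the local theory of the projected structured PSB, DFP and BFGS methods, even if only linear convergence is sought. Under (H1)–(H6), we found the exact sublinear rate on an open set of initial data, and the asymptotic length of the slow phase for regularized problems. In two examples with one degree of freedom, replacing the structured secant vector by the unstructured one restores a linear rate.

The analysis concerns unit steps. It does not cover line searches that lengthen the step, solutions of higher corank, or the case $\beta=0$. We have also not determined the rate of the unstructured method when $n_0>1$.
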